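# Implication Chains of Bounded Size Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arias and Khardon found proper subsumption chains of length $2^{\sqrt v/2}$ among function free clauses with $v$ variables and a ternary predicate. This paper determines how long chains of bounded size clauses can be under logical implication. Consider clauses without functions or constants, over one predicate of fixed arity $r\ge2$, with at most $v$ variables and $l$ literals. For $v\le l\le v^r$ the longest chain has length $2^{\Theta(l\log(2v^r/l))}$, and definite Horn clauses attain this bound. When $v\ll l\ll v^r$, a single chain contains $M^{1-o(1)}$ of the $M$ available clauses, and it can be chosen so that no member subsumes another. The proof uses a general reduction that eliminates any fixed, finite, function free definite background theory while preserving the implication order on definite clauses. In contrast, fully inequated function free Horn clauses of bounded arity have only polynomially long implication chains.

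## 1 Introduction

Many algorithms in Inductive Logic Programming move through a space of clauses by repeated generalization or specialization. The two standard generality orders are subsumption and logical implication [9]. They agree on non-tautological clauses that cannot resolve with themselves [4], but subsumption misses some implications between recursive clauses. This has motivated work on generalization under implication, for example [7]. In either order, the length of the longest chain is the worst case number of steps of a search that always moves strictly in one direction.

Without a size bound there are infinite chains [9]. Kriegel [8] studies the corresponding question for description logic concepts, again without a size bound on the members of a chain. The closest work to ours is by Arias and Khardon [2], who introduced the question for clauses of bounded size. They proved that subsumption chains of fully inequated clauses have linear length. For ordinary clauses they gave a chain of length $2^{\sqrt v/2}$ using $v$ variables, $v/2$ literals and a ternary predicate. Their chain has only positive literals, so it is also a proper implication chain. We know of no published improvement, and of no upper bound for implication beyond counting the clauses.

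We show that counting is essentially the right bound, already for definite Horn clauses over one binary predicate. With the numbers of variables and literals used in [2], the longest implication chain has length $2^{\Theta(v\log v)}$. For one predicate of fixed arity $r\ge2$, the length is $2^{\Theta(v^r)}$ when only the variables are bounded. It is $2^{(r-1+o(1))\,l\log l}$ when only the literals are bounded. In database terminology, these are bounds on strict uniform containment chains [10] of Datalog programs with one rule.

Section 3 begins with the positive side. The short chains of [2] for fully inequated clauses remain polynomial under implication, provided the clauses are function free, Horn and of bounded arity. The section then gives the main construction, which orders the subsets of $\{1,\dots,n\}^r$ lexicographically by implication relative to a fixed Horn theory. We compare two sets in the familiar way, by guessing their first difference. The difficulty is that a Horn derivation cannot split into cases according to the guess. We therefore run all cases together, on shared variables that become harmless when their case does not apply.

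Section 4 removes the background theory. Simulating a program by one recursive rule is an idea of Abiteboul [1] and of Gottlob and Papadimitriou [5], who used it for boundedness and for query evaluation. Our setting requires a version that preserves both implication and non-implication between the resulting clauses, with no auxiliary facts or rules.

Section 5 combines the two constructions and compares the result with subsumption.

## 2 Preliminaries

Throughout the paper clauses are nonempty and have neither function symbols nor constants. Predicates have arity at least 1. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

A *rule* is a definite Horn clause. Its *body* is a set of atoms and its *head* is one atom. A *match* of a set of atoms in a structure is an assignment that makes all of them true. An assignment *violates* a clause if it makes every literal false. A clause true in a structure $I$ remains true in the substructure $I[X]$ induced on any subset $X$. If a set of rules $\Gamma$ derives the head of a rule $C$ from its body, with the variables of $C$ treated as constants, then $\Gamma\models C$.

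A *proper implication chain* of length $k$ is a sequence $C_1,\dots,C_k$ such that $C_i\models C_{i+1}$ and $C_{i+1}\not\models C_i$ for all $i<k$. We write $C\preceq D$ for subsumption, that is, $C\theta\subseteq D$ for some substitution $\theta$. We write $C\prec D$ if in addition $D\not\preceq C$. Proper subsumption chains are defined using $\prec$.

A *fully inequated* clause [2] has the inequalities between all of its distinct variables as additional premises, so only injective assignments can violate it. A closely related convention is known as object identity [3]. We do not count the inequalities as literals.

Let $\mathcal C_r(v,l)$ be the set of clauses with at most $l$ literals, built from one predicate $p$ of arity $r$ and $v$ fixed variables. There are $2v^r$ possible literals, so for $l\le v^r$,

$$|\mathcal C_r(v,l)|\le\sum_{k\le l}\binom{2v^r}{k}\le\left(\frac{6v^r}{l}\right)^{l}.\tag{1}$$

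Constants in asymptotic notation may depend on $r$.

## 3 On the Length of Implication Chains

### 3.1 Fully Inequated Horn Clauses of Bounded Arity Have Short Chains

Let $C^-$ and $C^+$ be the sets of atoms that occur negatively and positively in $C$. The first lemma adapts an observation of Gottlob [4] to inequated clauses.

**Lemma 3.1** *Let $C,D$ be fully inequated clauses with $C\models D$ and $D^-\cap D^+=\emptyset$. There are injective maps $\pi,\pi'$ from the variables of $C$ to those of $D$ such that $C^-\pi\subseteq D^-$ and $C^+\pi'\subseteq D^+$.*

**Proof:** Take the structure on the variables of $D$ in which exactly the atoms of $D^-$ are true. The identity assignment violates $D$, so some injective assignment $\pi$ violates $C$. It maps $C^-$ into $D^-$. To obtain $\pi'$, use the structure in which exactly the atoms of $D^+$ are false. ■

**Theorem 3.2** *Consider function free, fully inequated clauses with arity at most $r$, at most $v$ variables, and at most $l$ literals, of which at most $k$ are positive. Every proper implication chain of such clauses has length at most $(v+l)\min(v!,v^{rk})+1$. For Horn clauses this is at most $(v+l)v^r+1$.*

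**Proof:** Only the last clause can be a tautology. Discard it if it is one. By Lemma 3.1, the numbers of variables, negative literals and positive literals are all nondecreasing along the chain. The chain thus splits into at most $v+l$ segments on which all three are constant.

Let $D$ be the last clause of a segment and $C$ any clause in it. The maps of Lemma 3.1 are now bijections, and both inclusions are equalities. Hence $C\pi$ has negative part $D^-$ and positive part $D^+\rho$, for some permutation $\rho$ of the variables of $D$. The set $D^+\rho$ depends on at most $rk$ values of $\rho$. So there are at most $\min(v!,v^{rk})$ possibilities for $C$ up to renaming. ■

### 3.2 Rules Have Long Chains Relative to a Fixed Theory

From now on clauses are not inequated, and $r\ge2$ is fixed.

Order $[n]^r$ lexicographically. For distinct $s,t\subseteq[n]^r$, write $s<t$ if the least element of their symmetric difference belongs to $t$. This is a linear order on subsets.

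We use the set of *marks* $\Sigma=\{L,E,G,*\}$. Let $\mathrm{cmp}(a,b)$ be $L$, $E$ or $G$ according as $a<b$, $a=b$ or $a>b$. The *sign* of a tuple in $\{L,E,G\}^r$ is its first entry other than $E$, or $E$ if there is none. For $a,b\in[n]^r$, the tuple $(\mathrm{cmp}(a_i,b_i))_{i\le r}$ has sign $\mathrm{cmp}(a,b)$.

**Definition 3.1** For $\Delta\subseteq[n]^r$, the *reference structure* $\mathcal B(n,\Delta)$ has domain $[n]\times\Sigma$. The two components of an element are its *position* and its *mark*. An element is *void* if its mark is $*$, and a tuple is void if some entry is void. An $r$-tuple that is not void has a sign, determined by its marks, and a position in $[n]^r$. The predicates are as follows.

| Atom | True exactly when |
|---|---|
| $M_f(x,x')$, for each $f:\Sigma\to\Sigma$ | the positions agree and $f$ sends the mark of $x$ to that of $x'$ |
| $O(x,x')$ | the position of $x$ is smaller than that of $x'$ |
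| $K(y,x)$ | $y=x$, or the mark of $x$ is not $E$ |
| $N(w,x)$ | $w$ is void, or the two marks agree |
| $W(w,w')$ | the pair of marks is $LL$, $LE$, $EG$, $GG$ or $**$ |
| $W^+(w,w')$ | $W(w,w')$ holds, or the pair of marks is $LG$ |
| $\mathit{First}(w)$ | the mark is $L$ or $*$ |
| $\mathit{Last}(w)$ | the mark is $G$ or $*$ |
| $P(x_1,\dots,x_r)$ | the tuple is void, or has sign $G$, or has sign $L$ and position in $\Delta$ |
| $Q(x_1,\dots,x_r)$ | the tuple is void, or has position in $\Delta$ |
| $F(x_1,\dots,x_r)$ | the tuple is void |

Let $T_r$ consist of all rules over these predicates and $4r$ fixed variables that hold in every reference structure, for all $n$ and $\Delta$.

The theory $T_r$ is finite and depends only on $r$.

We now define a rule $C_t$ for each $t\subseteq[n]^r$. For each $i\in[r]$ it has a variable $y_i$, variables $x_{i,a}^f$ for $1\le a\le n$, and variables $w_{i,a}^f$ for $0\le a\le n+1$. Here $f$ ranges over all functions $\Sigma\to\Sigma$, and we omit the superscript when $f$ is the identity. The set $\mathit{Skel}$ consists of the following atoms, for every $i$:

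- $M_g(z^f,z^{g\circ f})$ for all $f,g$ and every $z$ of the form $x_{i,a}$ or $w_{i,a}$;
- $O(x_{i,a},x_{i,a+1})$ for $1\le a<n$;
- $\mathit{First}(w_{i,0})$, $\mathit{Last}(w_{i,n+1})$, and $W(w_{i,a},w_{i,a+1})$ for $0\le a\le n$;
- $N(w_{i,a},x_{i,a})$ and $K(y_i,x_{i,a})$ for $1\le a\le n$.

For $a\in[n]^r$ put $\bar x_a=(x_{1,a_1},\dots,x_{r,a_r})$. Then

$$C_t\;=\;\mathit{Skel}\wedge Q(y_1,\dots,y_r)\wedge\bigwedge_{a\in t}P(\bar x_a)\;\rightarrow\;F(w_{1,0},\dots,w_{r,0}).$$

This rule has $O(n)$ variables and $|t|+O(n)$ literals.

For the rest of the section fix $s<t$, and let $e\in t\setminus s$ be their first difference.

**Lemma 3.3** *The structure $\mathcal B(n,t)$ satisfies $C_t$ but not $C_s$.*

**Proof:** Suppose that an assignment violates $C_t$. Then no $w_{i,0}$ is void. By the $\mathit{First}$, $W$ and $\mathit{Last}$ atoms, there is $b_i\in[n]$ such that every $w_{i,a}$ has mark $\mathrm{cmp}(a,b_i)$. The $N$ atoms give $x_{i,a}$ the same mark, and the $O$ atoms give it position $a$. The $K$ atoms force $y_i=x_{i,b_i}$, so the $Q$ atom gives $b\in t$. Therefore $P(\bar x_b)$ belongs to the body. It is false because $\bar x_b$ has sign $E$, a contradiction.

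To violate $C_s$, assign $x_{i,a}=(a,\mathrm{cmp}(a,e_i))$, $w_{i,a}=(1,\mathrm{cmp}(a,e_i))$ and $y_i=x_{i,e_i}$. Obtain $z^f$ from $z$ by applying $f$ to the mark. Then $\mathit{Skel}$ and the $Q$ atom are true, and the head is false. Each $a\in s$ is either larger than $e$, or smaller than $e$ and in $t$. In both cases $P(\bar x_a)$ is true. ■

It remains to prove $T_r\wedge C_s\models C_t$. Let $\mathcal D$ be the set of atoms derivable from the body of $C_t$ using $T_r$ and $C_s$.

We use $T_r$ only through *local inferences*. Suppose that an atom $\alpha$ and some premises in $\mathcal D$ together contain at most $4r$ variables, and that the premises imply $\alpha$ in every reference structure. Then $\alpha\in\mathcal D$. When justifying such an inference, we refer to the marks and positions of the variables under an arbitrary match of the premises in a reference structure. The atoms $M_f(z,z^f)$ are used as premises without further mention. As a first example, $W^+$ is transitive and contains $W$, so $W^+(w_{i,a},w_{i,a'})\in\mathcal D$ whenever $a<a'$.

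A *guard* is a pair $\gamma=(g,\tau)$ with $0\le g\le n$ and $\tau\in\{L,E\}$. In coordinate $i$ it represents the assumption that $w_{i,g}$ has mark $\tau$. Under this assumption, at most one $W^+$ atom is needed to conclude that the mark of $w_{i,a}$ lies in

$$\Lambda_\gamma(a)=\begin{cases}\{\mathrm{cmp}(a,g)\}&\text{if }\tau=E,\\ \{L\}&\text{if }\tau=L,\ a\le g,\\ \{L,E,G\}&\text{if }\tau=L,\ a>g.\end{cases}$$

Let $[\Lambda\to\rho]$ be the function that sends the marks in $\Lambda$ to $\rho$ and all other marks to $*$. Given $c\in[n]^r$ and guards $\gamma_i=(g_i,\tau_i)$ for $i\in[r]$, define a substitution $\theta$ by

$$x_{i,a}^f\mapsto x_{i,a}^{f\circ[\Lambda_{\gamma_i}(a)\to\mathrm{cmp}(a,c_i)]},\qquad w_{i,a}^f\mapsto w_{i,g_i}^{f\circ[\{\tau_i\}\to\mathrm{cmp}(a,c_i)]},\qquad y_i\mapsto x_{i,c_i}\theta.$$

We write $z'$ for $z\theta$. Also put $h_i(g,\tau)=w_{i,g}^{[\{\tau\}\to L]}$. This variable is void exactly when the assumption $(g,\tau)$ fails. The head of $C_s\theta$ is $F(h_1(\gamma_1),\dots,h_r(\gamma_r))$.

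**Lemma 3.4** *For every choice of $c$ and guards, $\mathcal D$ contains $\mathit{Skel}\,\theta$ and all atoms $P(\bar x'_a)$ with $a>c$.*

**Proof:** The images of the $M_g$ atoms already belong to $\mathit{Skel}$. The $O$ atoms follow because $x'_{i,a}$ and $x_{i,a}$ have the same position.

If $w_{i,g_i}$ has mark $\tau_i$, then $w'_{i,a}$ has mark $\mathrm{cmp}(a,c_i)$. Otherwise $w'_{i,a}$ is void. This gives each $W$, $\mathit{First}$ and $\mathit{Last}$ atom.

In $K(y'_i,x'_{i,a})$ the two arguments coincide if $a=c_i$. If $a\ne c_i$, the second argument cannot have mark $E$.

For $N(w'_{i,a},x'_{i,a})$, suppose that $w'_{i,a}$ is not void. Then $w_{i,g_i}$ has mark $\tau_i$, so the mark of $w_{i,a}$ lies in $\Lambda_{\gamma_i}(a)$. By $N(w_{i,a},x_{i,a})$, so does the mark of $x_{i,a}$. Hence both $x'_{i,a}$ and $w'_{i,a}$ have mark $\mathrm{cmp}(a,c_i)$.

Each of these inferences has at most five variables. Finally, if $a>c$, then $\bar x'_a$ is void or has sign $G$. This gives $P(\bar x'_a)$ by an inference with at most $2r$ variables. ■

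**Lemma 3.5** *For every $b\in[n]^r$, the atom $F(h_1(b_1,E),\dots,h_r(b_r,E))$ belongs to $\mathcal D$.*

**Proof:** Every local inference below has at most four variables for each coordinate $i$.

*Case 1: $b=e$.* If no $h_i(e_i,E)$ is void, then every $w_{i,e_i}$ has mark $E$, and so does every $x_{i,e_i}$. This contradicts the premise $P(\bar x_e)$, which is available because $e\in t$. So the required atom follows by a local inference.

*Case 2: $b<e$.* Take $c=b$ and $\gamma_i=(b_i,E)$. Each $x'_{i,a}$ is then void or equal to $x_{i,a}$. Every $a\in s$ with $a\le c$ belongs to $t$, so $P(\bar x'_a)$ follows from $P(\bar x_a)$.

If no $y'_i$ is void, then each $x_{i,c_i}$ has mark $E$, and the $K$ atoms give $y'_i=x_{i,c_i}=y_i$. So $Q(y'_1,\dots,y'_r)$ follows from $Q(y_1,\dots,y_r)$. Together with Lemma 3.4, this puts the whole body of $C_s\theta$ in $\mathcal D$. The head of $C_s\theta$ is the required atom.

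*Case 3: $b>e$.* Let $j$ be the first coordinate in which they differ, so that $b_j>e_j$. Take $c=e$ and

$$\gamma_i=(e_i,E)\ \text{ for } i<j,\qquad\gamma_j=(e_j,L),\qquad\gamma_i=(0,L)\ \text{ for } i>j.$$

Consider $a\in t$ with $a\le e$, and suppose that $\bar x'_a$ is not void. Then each $x_{i,a_i}$ has its mark in $\Lambda_{\gamma_i}(a_i)$, so $\bar x_a$ is not void. We claim that $\bar x_a$ has sign $L$.

- If $a$ first differs from $e$ at a coordinate $k<j$, the marks before $k$ are $E$. The mark at $k$ is $L$, since $a_k<e_k$.
- Otherwise the marks before $j$ are $E$. The mark at $j$ is $L$, since $a_j\le e_j$.

The premise $P(\bar x_a)$ therefore puts the common position of $\bar x_a$ and $\bar x'_a$ in $\Delta$. For $a=e$ this argument derives $Q(y'_1,\dots,y'_r)$. For $a<e$ it derives $P(\bar x'_a)$, since $\bar x'_a$ has sign $L$ whenever it is not void.

Every member of $s$ is larger than $e$, or is smaller than $e$ and in $t$. With Lemma 3.4 we have thus derived the body of $C_s\theta$, and so $F(h_1(\gamma_1),\dots,h_r(\gamma_r))\in\mathcal D$.

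One more local inference completes the case. If no $h_i(b_i,E)$ is void, then every $w_{i,b_i}$ has mark $E$. We have $g_i=b_i$ for $i<j$ and $g_i<b_i$ for $i\ge j$. Using the $W^+$ atoms, every $w_{i,g_i}$ then has mark $\tau_i$. So no $h_i(\gamma_i)$ is void, contradicting the atom just derived. ■

**Example 3.1** *Let $r=2$, $n=3$, $s=\{(1,2),(3,1)\}$ and $t=\{(1,2),(2,2)\}$, so that $e=(2,2)$. Each of the four tuples before $e$ is handled by its own application of $C_s$. The tuple $(2,3)$ uses the guards $(2,E),(2,L)$. The three tuples $(3,b_2)$ share one application, with guards $(2,L),(0,L)$.*

**Lemma 3.6** *The head of $C_t$ belongs to $\mathcal D$.*

**Proof:** Fix a coordinate $i$ and any variables in the other argument places of $F$. Write $F[z]$ for the atom with $z$ in place $i$. We show that if $F[h_i(a,E)]\in\mathcal D$ for all $a\in[n]$, then $F[w_{i,0}]\in\mathcal D$.

The premises $W(w_{i,n},w_{i,n+1})$ and $\mathit{Last}(w_{i,n+1})$ exclude the mark $L$ for $w_{i,n}$. This gives $F[h_i(n,L)]$. If $w_{i,a-1}$ has mark $L$, then $w_{i,a}$ has mark $L$ or $E$. Hence $F[h_i(a-1,L)]$ follows from $F[h_i(a,L)]$, $F[h_i(a,E)]$ and the $W$ atom. This inference has at most $r+4\le4r$ variables. By downward induction we reach $F[h_i(0,L)]$, and $\mathit{First}(w_{i,0})$ then gives $F[w_{i,0}]$.

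Starting from Lemma 3.5, apply this argument for $i=1,\dots,r$ in turn. ■

Since reference structures satisfy $T_r$, Lemmas 3.3 and 3.6 give:

**Theorem 3.7** *For all $n$ and all $s,t\subseteq[n]^r$, we have $T_r\wedge C_s\models C_t$ if and only if $s\le t$.*

## 4 Removing the Background Theory

Call a rule *connected* if all its variables occur in its body, and the graph joining variables that share a body atom is connected. For a rule $C$, let $\mathit{Con}(C)$ add a new variable $z$ and the body atoms $U(z,x)$ for all variables $x$ of $C$. Here $U$ is a new predicate. The resulting rule is connected. Transformations are applied to sets of rules member by member.

**Lemma 4.1** *$\Gamma\models D$ if and only if $\mathit{Con}(\Gamma)\models\mathit{Con}(D)$.*

**Proof:** In a model of $\mathit{Con}(\Gamma)$, each set $\{x:U(z,x)\}$ induces a model of $\Gamma$. This proves the forward direction. For the converse, expand a model of $\Gamma$ that falsifies $D$ by making $U$ true everywhere. ■

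### 4.1 One Predicate Suffices

The next transformation uses the standard rigid gadget technique from the theory of graph homomorphisms [6]. It is important for our bounds that each old literal produces only one new literal.

Let $\sigma$ be a finite signature with arities at most $r$, and let $k=r|\sigma|$. Replace each variable $x$ by *anchors* $x^1,\dots,x^{k+3}$ and *ports* $x^{R,i}$, for $R\in\sigma$ and $i\in[r]$. Number the ports $1,\dots,k$ in a fixed way. An *arc* from $a$ to $b$ is the atom $p(a,b,\dots,b)$. The *gadget* of $x$ has the following arcs:

- from $x^i$ to $x^j$ whenever $i<j$;
- from the last anchor $x^{k+3}$ to every port;
- from port number $j$ to $x^j$, for each $j\le k$.

Translate an atom $R(x_1,\dots,x_a)$ as $p(x_1^{R,1},\dots,x_r^{R,r})$, where $x_i=x_a$ for $i>a$. The rule $\mathit{Enc}(C)$ is obtained by translating every atom of $C$ and adding the gadgets of all its variables to the body. This transformation preserves connectedness.

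**Lemma 4.2** *$\Gamma\models D$ if and only if $\mathit{Enc}(\Gamma)\models\mathit{Enc}(D)$.*

**Proof:** For a structure $I$ over $p$, define a $\sigma$-structure $I^*$ whose elements are the matches of the gadget in $I$. An atom holds in $I^*$ when its translation holds in $I$. Then $I\models\mathit{Enc}(C)$ if and only if $I^*\models C$, where an empty $I^*$ satisfies every rule. This proves the forward direction.

For the converse it suffices to show that every $\sigma$-structure $A$ is isomorphic to some $I^*$. Let $I$ consist of disjoint gadgets for the elements of $A$, together with the translations of the true atoms of $A$.

Consider the loopless digraph formed by the first two arguments of the true atoms of $I$. Its edges between ports go from ports with $i=1$ to ports with $i=2$, so no three ports are pairwise adjacent. Each port is adjacent to exactly two anchors, and two distinct ports share at most one adjacent anchor. Hence no port lies in a clique of size four.

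A match of the gadget must therefore send its anchors onto the anchors of one gadget of $I$. The directions of the arcs force it to preserve their order. Port number $j$ must go to an out-neighbor of the last anchor that has an edge to anchor $j$. The only such element is port number $j$. So the intended matches are the only ones.

Finally, distinct atoms have distinct translations, and no translation is a gadget arc. Thus $I^*\cong A$. ■

### 4.2 One Rule Suffices

Let $A_0,\dots,A_m$ be connected rules over a finite signature $\sigma$, all with head predicate $p$ of arity $r$. Rename their variables apart, and let the head of $A_j$ be $p(z_{j,1},\dots,z_{j,r})$.

Introduce new binary predicates $\mathit{In},\mathit{Out},S_0,\dots,S_m$. Also introduce new variables $d,o,u$, and $u_j,y_i,q_{j,i}$ for $0\le j\le m$ and $i\in[r]$. Put

$$\mathit{Wire}(x)=\{\mathit{In}(x,x),\ \mathit{Out}(x,x),\ \mathit{Out}(o,x),\ S_0(u_0,x),\dots,S_m(u_m,x)\}.$$

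**Definition 4.1** The rule $\mathit{Merge}(A_0,\dots,A_m)$ has head $p(y_1,\dots,y_r)$. Its body consists of:

1. the bodies of $A_0,\dots,A_m$;
2. $\mathit{In}(z_{j,i},q_{j,i})$, $\mathit{Out}(q_{j,i},y_i)$ and $S_j(u,q_{j,i})$, for all $j,i$;
3. $R(d,\dots,d)$ for all $R\in\sigma$, the atom $\mathit{In}(d,o)$, and $S_k(u_j,o)$ for all $k\ne j$;
4. $\mathit{Wire}(x)$, for $x$ equal to $d$, to any $y_i$, or to any variable of $A_0$.

This rule is connected. Informally, $u$ selects the rule whose head is passed on to $\bar y$, and the other rules are sent to the dummy $d$.

Given values of $d,o,u_0,\dots,u_m$ in a structure, we call $\{x:\mathit{Wire}(x)\text{ holds}\}$ the *wired set*.

**Lemma 4.3** *Fix values of $d,o,u_0,\dots,u_m$ in a structure $I$ that satisfy item 3 and $\mathit{Wire}(d)$. Let $X$ be the wired set. Every match of the body of $A_j$ inside $X$ extends to a match of the merged body that gives $\bar y$ the value of $\bar z_j$. In particular, if $I$ satisfies the merged rule, then $I[X]$ satisfies every $A_j$.*

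**Proof:** Give $u$ the value of $u_j$. Give $q_{j,i}$ and $y_i$ the value of $z_{j,i}$. For $k\ne j$, send all variables of $A_k$ to $d$ and all $q_{k,i}$ to $o$.

Item 1 holds by the given match and item 3. The atoms of item 2 with index $j$ hold because the values of the $z_{j,i}$ lie in $X$. Those with index $k\ne j$ become $\mathit{In}(d,o)$, $S_k(u_j,o)$ and $\mathit{Out}(o,x)$ with $x\in X$, which are all true. Finally, all variables listed in item 4 have values in $X$. ■

For a $\sigma$-structure $J$, define $J^+$ by adding distinct new elements $d,o,u_0,\dots,u_m$. The only new true atoms are those of item 3 and those of $\mathit{Wire}(x)$ for $x\in J\cup\{d\}$.

**Lemma 4.4** *The structure $J^+$ satisfies every connected $\sigma$-rule that $J$ satisfies. Moreover, $J^+\models\mathit{Merge}(A_0,\dots,A_m)$ if and only if $J$ satisfies every $A_j$.*

**Proof:** A match of the body of a connected $\sigma$-rule in $J^+$ either lies inside $J$ or is constantly $d$. In the second case the head is true. This proves the first statement.

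The "only if" direction of the second statement follows from Lemma 4.3. For the other direction, take a match of the merged body in $J^+$. The variable $u$ is sent to one of the elements $u_j$, since only these occur as first arguments of the predicates $S_k$. For this $j$, the atom $S_j(u,q_{j,i})$ puts the value of $q_{j,i}$ in $J\cup\{d\}$. The $\mathit{In}$ and $\mathit{Out}$ atoms then force $z_{j,i}$, $q_{j,i}$ and $y_i$ to have the same value. Since $J^+\models A_j$, the head is true. ■

One merge is not enough. To apply one merged rule to the body of another, we need a match of the body of its rule $A_0$, and knowing that the head of $A_0$ is true does not provide one. A preliminary merge supplies this match.

Let $T$ be a finite set of connected rules and let $C,D$ be connected rules, all with head predicate $p$. Let $\mathit{Id}$ be the tautology $p(z_1,\dots,z_r)\to p(z_1,\dots,z_r)$. Define

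$$C'=\mathit{Merge}(C,\mathit{Id}),\qquad D'=\mathit{Merge}(D,\mathit{Id}),\qquad T'=T\cup\{\mathit{Merge}(\mathit{Id},\mathit{Id})\},$$

using the same new predicates in all three merges.

**Lemma 4.5** *If $T\wedge C\not\models D$, then $T'\wedge C'\not\models D'$. If $T\wedge C\models D$, then in every model of $T'\wedge C'$, for each match of the body of $D'$ there is a match of the body of $C'$ with the same head tuple.*

**Proof:** Suppose that $J$ satisfies $T\wedge C$ but not $D$. By Lemma 4.4, $J^+$ satisfies $T'\wedge C'$ but not $D'$.

Now suppose that $T\wedge C\models D$ and $I\models T'\wedge C'$. Take a match of the body of $D'$, with wired set $X$. The substructure $I[X]$ satisfies $T$, and it satisfies $C$ by Lemma 4.3. It therefore satisfies $D$. The variables of $D$ have values in $X$, so $p(\bar z_0)$ is true.

Our match now yields a match of the body of $\mathit{Merge}(\mathit{Id},\mathit{Id})$, and hence $p(\bar y)$ is true. The values of $\bar y$ lie in $X$, so they form a match of the body of $\mathit{Id}$ inside $X$. Lemma 4.3, applied to $C'$ with $j=1$, gives the required match. ■

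Write $T'=\{A_1,\dots,A_m\}$. Over the enlarged signature, and with a second set of new predicates, let $C''=\mathit{Merge}(C',A_1,\dots,A_m)$. Define $D''$ in the same way.

**Lemma 4.6** *$C''\models D''$ if and only if $T\wedge C\models D$.*

**Proof:** If $T\wedge C\not\models D$, Lemma 4.5 gives a model $J$ of $T'\wedge C'$ that falsifies $D'$. By Lemma 4.4, $J^+$ satisfies $C''$ but not $D''$.

Conversely, suppose that $T\wedge C\models D$ and $I\models C''$. Take a match of the body of $D''$, with wired set $X$. By Lemma 4.3, $I[X]\models T'\wedge C'$. The body of $D'$ is matched inside $X$. So Lemma 4.5, applied to $I[X]$, gives a match of the body of $C'$ inside $X$ with the same head tuple.

Use this match for the variables of $C'$, and keep the values of all other variables. Outside the body of $C'$, its variables occur only in the $\mathit{Wire}$ atoms and in the atoms $\mathit{In}(z_{0,i},q_{0,i})$. All of these are true. We have thus matched the body of $C''$ without changing $\bar y$, so $p(\bar y)$ holds. ■

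**Theorem 4.7** *Fix $r\ge2$, a finite signature with arities between 1 and $r$, and a finite set $T$ of rules over it, without functions or constants. There is a map $C\mapsto\widehat C$ from such rules to rules over one predicate of arity $r$ such that*

$$\widehat C\models\widehat D\iff T\wedge C\models D.$$

*If $C$ has $v$ variables and $l$ literals, then $\widehat C$ has $O(v)$ variables and $l+O(v)$ literals. The constants depend only on $r$, the signature and $T$.*

**Proof:** Apply $\mathit{Con}$ and then $\mathit{Enc}$ to $C$ and to $T$. All rules are now connected and have head predicate $p$. Form $C''$ as above and apply $\mathit{Enc}$ once more. Lemmas 4.1, 4.2 and 4.6 give the equivalence. Each of the five operations increases the number of variables by at most a constant factor and adds $O(v)$ literals. ■

## 5 Long Chains over One Predicate

### 5.1 The Counting Bound is Tight

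Apply Theorem 4.7 to the theory $T_r$ and the rules $C_t$ with $|t|\le m$. By Theorem 3.7 we obtain:

**Theorem 5.1** *For every $r\ge2$ there is a constant $\kappa$ with the following property. For all $n\ge1$ and $0\le m\le n^r$, there is a proper implication chain of $\sum_{k\le m}\binom{n^r}{k}$ function free definite Horn clauses over one predicate of arity $r$. Each has at most $\kappa n$ variables and $m+\kappa n$ literals.*

The constant $\kappa$ is very large, because $T_r$ contains every valid local rule. Our bounds are therefore of asymptotic interest.

Let $H_r(v,l)$ be the greatest length of a proper implication chain in $\mathcal C_r(v,l)$.

**Corollary 5.2** *Fix $r\ge2$. The following statements hold for arbitrary clauses, and also when chains are restricted to definite Horn clauses.*

1. *For sufficiently large $v$ and $v\le l\le v^r$, we have $\log H_r(v,l)=\Theta(l\log(2v^r/l))$. With no bound on literals, the longest chain has length $2^{\Theta(v^r)}$.*
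2. *If $l/v\to\infty$ and $l/v^r\to0$, then $H_r(v,l)=|\mathcal C_r(v,l)|^{1-o(1)}$.*
3. *With at most $l$ literals and no bound on variables, the longest chain has length $2^{(r-1+o(1))\,l\log l}$.*

**Proof:** The upper bounds follow by counting. We use (1), the bound $4^{v^r}$ on the number of all clauses in $v$ variables, and the fact that $l$ literals contain at most $rl$ variables. For the lower bounds we use Theorem 5.1 and $\binom{n^r}{m}\ge(n^r/m)^m$.

For part 1, take $n=\lfloor v/(2\kappa)\rfloor$ and $m=\lfloor\min(l,n^r)/2\rfloor$. The rules fit both size bounds. We have $m=\Theta(l)$, and $n^r/m$ is both at least 2 and $\Omega(v^r/l)$.

For part 2, take $n=\lfloor v/\kappa\rfloor$ and $m=l-v$. Eventually $m\le n^r$, and

$$m\log(n^r/m)=(1-o(1))\,l\log(v^r/l).$$

By (1), this is at least $(1-o(1))\log|\mathcal C_r(v,l)|$.

For part 3, apply the last estimate with $v=\lfloor l/\log l\rfloor$. ■

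### 5.2 Consequences for Search

Corollary 5.2 limits what can be proved about a search from the sole fact that it makes strict progress under implication. In the range of part 2, the resulting bound is no better, on a logarithmic scale, than the bound for enumerating every clause. This is not a lower bound for algorithms that choose their steps more carefully.

We finish by showing that subsumption can miss such a chain entirely. A crude estimate is enough for this purpose.

**Lemma 5.3** *A proper subsumption chain in $\mathcal C_r(v,l)$ has length at most $(3l)^v$.*

**Proof:** Fix $l$ and let $h(v)$ be the greatest length, with $h(0)=0$. Take a chain $c_1\prec c_2\prec\cdots$ with $c_i\theta_i\subseteq c_{i+1}$. Call step $i$ *collapsing* if $c_i\theta_i$ has fewer than $v$ variables. In any other step $\theta_i$ is a renaming, so the number of literals increases. Thus at most $l-1$ consecutive steps are not collapsing.

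We have $c_i\preceq c_i\theta_i\preceq c_{i+1}$. Taking $c_i\theta_i$ at every second collapsing step therefore gives a proper chain of clauses with at most $v-1$ variables. Hence there are at most $2h(v-1)$ collapsing steps, and $h(v)\le l(2h(v-1)+1)$. The claim follows by induction. ■

**Theorem 5.4** *Fix $r\ge2$, and let $l/v\to\infty$ and $l/v^r\to0$. Then $\mathcal C_r(v,l)$ contains a proper implication chain of $|\mathcal C_r(v,l)|^{1-o(1)}$ definite Horn clauses, none of which subsumes another.*

**Proof:** Take the chain from part 2 of Corollary 5.2. Color each member by the length of the longest proper subsumption chain in $\mathcal C_r(v,l)$ that ends at it. Distinct members are logically inequivalent, so members of the same color are incomparable under subsumption. By Lemma 5.3, some color class contains at least a $(3l)^{-v}$ fraction of the chain.

It remains to check that $v\log(3l)=o(l\log(v^r/l))$. The left side is $O(v\log v)$. If $l\le v^{3/2}$, then $\log(v^r/l)\ge\frac12\log v$, and the ratio of the two sides is $O(v/l)$. If $l>v^{3/2}$, the ratio is $O(v^{-1/2}\log v)$. Both tend to zero. ■

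Two questions remain open here. One is the leading constant in the exponent when $l=\Theta(v)$ or $l=\Theta(v^r)$. The other is whether fully inequated clauses of fixed arity, with many positive literals, can form superpolynomially long implication chains.
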